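\documentclass[10pt,a4paper,oneside,reqno]{amsart}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\Wass}{\mathbb W}
\newcommand{\Pnom}{\hat{\mathbb P}_N}
\newcommand{\Ball}{\mathbb B_\rho(\hat{\mathbb P}_N)}
\newcommand{\mc}{\mathcal}
\newcommand{\eps}{\varepsilon}
\newcommand{\st}{\mathrm{s.t.}}

\title[A Linear Programming Approach to Robust Fair Classification]{A Linear Programming Approach to\\ Distributionally Robust Fair Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Taskesen, Nguyen, Kuhn and Blanchet showed that logistic regression with a log-probabilistic unfairness penalty remains a tractable convex program when it is robustified over a Wasserstein ball with prescribed attribute and label frequencies. We give a short proof of this theorem whose only imported result is the duality theorem for finite linear programs. We enclose the worst-case loss between the values of two linear programs. One describes an explicit strategy of the adversary, and the other, its dual, is the desired reformulation. The proof needs neither semi-infinite duality nor convex conjugacy, and it covers all radii and transportation costs at once.
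\end{abstract}

\maketitle

\section{Introduction}

Classifiers that screen loan or job applications are trained on historical records and tend to reproduce the imbalances in those records. Deleting a sensitive attribute such as gender is rarely enough, because other features can act as its proxies. One may instead penalize violations of a fairness criterion during training. The criterion of {\em equalized opportunities}~\cite{hardt}, for example, asks that qualified applicants from different groups be accepted equally often. Since both the loss and the penalty are estimated from limited data, it is natural to protect them against errors in the data distribution.

To be specific, consider features $X\in\R^p$, a sensitive attribute $A\in\mc A=\{0,1\}$ and a label $Y\in\mc Y=\{0,1\}$. The data are samples $\hat\xi_i=(\hat x_i,\hat a_i,\hat y_i)$, $i\in[N]=\{1,\dots,N\}$, with empirical distribution $\Pnom$. Logistic regression uses the hypothesis $h_\beta(x)=(1+e^{-\beta^\top x})^{-1}$, $\beta\in\R^p$, and the log-loss
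\begin{equation}\label{eq:loss}
\begin{aligned}
\ell_\beta(x,1)&=-\log h_\beta(x)=\log(1+e^{-\beta^\top x}),\\
\ell_\beta(x,0)&=-\log h_\beta(-x)=\log(1+e^{\beta^\top x}).
\end{aligned}
\end{equation}
Taskesen, Nguyen, Kuhn and Blanchet~\cite{tnkb} combine this loss with the following penalty.

\begin{definition}[Log-probabilistic unfairness]
For a distribution $\QQ$ of $(X,A,Y)$, set
\[
\mathbb U(\QQ,h_\beta)=\big|\EE_\QQ[\log h_\beta(X)\mid A=1,Y=1]-\EE_\QQ[\log h_\beta(X)\mid A=0,Y=1]\big|.
\]
\end{definition}

Their main theorem \cite[Section~3]{tnkb} turns the minimization of the worst-case penalized loss over a marginally constrained Wasserstein ball into a finite convex program. The difficulty is that the worst case ranges over an infinite-dimensional set and need not be attained. The proof in~\cite{tnkb} overcomes this with three external results. The first is a semi-infinite strong duality theorem with marginal constraints, for whose proof the reader is referred to the methods of~\cite{frogner,shapiro}. The second is a growth criterion for finiteness of the worst case~\cite{yue}. The third is a lemma, based on convex conjugacy, that evaluates the non-concave maximization problems in the dual constraints \cite[Lemma~1]{sek15}.

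This paper dispenses with all three. It offers the following.
\begin{enumerate}
\item \textbf{A finite proof:} We derive the theorem from one pair of dual linear programs. A dual solution bounds the worst case from above by Lipschitz continuity. A primal solution bounds it from below through the inequality $\log(1+e^u)\ge u$.
\item \textbf{No constraint qualification:} The duality theorem used in~\cite{tnkb} assumes that the radius is positive and that all four attribute-label pairs occur in the data. Our proof needs neither assumption, and so it covers the entire parameter range of the theorem without separate cases.
\item \textbf{Explicit adversarial distributions:} The proof exhibits finitely supported distributions that approach the worst case, together with a bound on their suboptimality.
\end{enumerate}

Earlier work on reformulations of this kind falls into three strands. The first proves strong duality over Wasserstein balls~\cite{bm,gk,mek,zyg} and then simplifies the dual constraints for a given loss~\cite{selvi,sek15,ske19}. The shortest general duality proof known to us is that of Zhang, Yang and Gao~\cite{zyg}. It treats balls of positive radius without marginal constraints. To use it here, one would need a further duality argument for the marginals, and the dual constraints would still have to be evaluated. The second strand avoids strong duality by matching a Lipschitz upper bound \cite[Theorem~5]{tutorial} with explicit distributions; see Chu, Lin and Toh~\cite{clt}. For type-1 balls it addresses situations in which the worst-case loss is affine in the radius, again without marginal constraints. The third strand describes worst-case distributions through finite programs; see \cite[Theorem~4.4]{mek}, \cite{ske19} and, for recent algorithms,~\cite{cfs}.

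Our argument is closest to the third strand, and in particular to Shafieezadeh-Abadeh, Kuhn and Mohajerin Esfahani~\cite{ske19}. For classification without marginal constraints, they describe an adversary who flips some labels and spends the remaining budget on sending a vanishing mass to infinity. We borrow this strategy from them, and we borrow the splitting of the absolute value in $\mathbb U$ from~\cite{tnkb}. In~\cite{ske19}, the optimality of the strategy is deduced from a reformulation that has already been obtained by semi-infinite duality. Our observation is that the strategy can be used to {\em prove} the reformulation, in the two-sided manner of the second strand. The marginal constraints then amount to four more equations in a linear program.

\section{Worst-Case Expected Losses}\label{sec:worst}

We call a pair $g=(a,y)\in\mc G=\mc A\times\mc Y$ a {\em subgroup}, and we write $G=(A,Y)$, $\hat g_i=(\hat a_i,\hat y_i)$ and $\hat p_g=\Pnom(G=g)$. In subscripts, $(a,y)$ is shortened to $ay$. Fix a norm $\|\cdot\|$ on $\R^p$ with dual norm $\|\cdot\|_*$, and fix $\kappa_{\mc A},\kappa_{\mc Y}\in(0,\infty]$. With the convention $\infty\cdot0=0$, the transportation cost is
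\[
c\big((x,a,y),(x',a',y')\big)=\|x-x'\|+\kappa_{\mc A}|a-a'|+\kappa_{\mc Y}|y-y'|.
\]

\begin{definition}[Ambiguity set]
Let $\Wass(\QQ,\Pnom)$ be the infimum of $\EE_\pi[c]$ over all couplings $\pi$ of $\QQ$ and $\Pnom$. For $\rho\ge0$, the set $\Ball$ consists of the distributions $\QQ$ on $\R^p\times\mc G$ with
\[
\Wass(\QQ,\Pnom)\le\rho\qquad\text{and}\qquad \QQ(G=g)=\hat p_g\quad\forall g\in\mc G.
\]
\end{definition}

Every $\QQ\in\Ball$ satisfies $\EE_\QQ\|X\|\le\rho+\max_i\|\hat x_i\|$ by the triangle inequality. Losses that are Lipschitz continuous in $x$ are therefore $\QQ$-integrable.

The cost of reassigning sample $i$ to subgroup $g=(a,y)$ is
\[
d_{ig}=\kappa_{\mc A}|a-\hat a_i|+\kappa_{\mc Y}|y-\hat y_i|,
\qquad\text{so that}\qquad c\big((x,g),\hat\xi_i\big)=\|x-\hat x_i\|+d_{ig}.
\]
Let $\mc E=\{(i,g)\in[N]\times\mc G:d_{ig}<\infty\}$. Variables, summands and constraints indexed by a pair $(i,g)$ are present only if $(i,g)\in\mc E$. This agrees with the treatment of infinite costs in~\cite{tnkb}.

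Given a loss $\phi:\R^p\times\mc G\to\R$ and a number $L\ge0$, imagine an adversary who reassigns mass $q_{ig}$ from sample $i$ to subgroup $g$, leaves the features untouched, and earns $L$ per unit of unspent budget~$s$. This adversary solves the linear program
\begin{equation}\label{eq:P}\tag{P}
\begin{array}{cll}
\displaystyle\max_{q\ge0,\;s\ge0}&\sum_{i,g}\phi(\hat x_i,g)\,q_{ig}+Ls\\[1.5ex]
\st&\sum_{i,g}d_{ig}\,q_{ig}+s=\rho\\[0.7ex]
&\sum_i q_{ig}=\hat p_g&\forall g\in\mc G\\[0.7ex]
&\sum_g q_{ig}=1/N&\forall i\in[N].
\end{array}
\end{equation}
With multipliers $\lambda$, $\mu_g$ and $\nu_i$ for the three lines of constraints, its dual is
\begin{equation}\label{eq:D}\tag{D}
\begin{array}{cll}
\displaystyle\min_{\lambda,\,\mu,\,\nu}&\rho\lambda+\sum_g\hat p_g\mu_g+\frac1N\sum_i\nu_i\\[1.5ex]
\st&\lambda\ge L\\[0.7ex]
&d_{ig}\lambda+\mu_g+\nu_i\ge\phi(\hat x_i,g)&\forall(i,g)\in\mc E.
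\end{array}
\end{equation}
This simple model of the adversary is exact whenever the loss grows at its maximal rate along some ray in a non-empty subgroup.

\begin{proposition}[Finite reduction]\label{prop:finite}
Let $\theta\in\R^p$ and $L=\|\theta\|_*$. Assume that
\begin{enumerate}
\item[(i)] $\phi(\cdot,g)$ is $L$-Lipschitz with respect to $\|\cdot\|$ for every $g\in\mc G$, and
\item[(ii)] some $g^\star\in\mc G$ with $\hat p_{g^\star}>0$ satisfies $\phi(x,g^\star)\ge\theta^\top x$ for all $x\in\R^p$.
\end{enumerate}
Then, for every $\rho\ge0$, problems \eqref{eq:P} and \eqref{eq:D} are solvable, and
\[
\sup_{\QQ\in\Ball}\EE_\QQ[\phi(X,G)]=\max\eqref{eq:P}=\min\eqref{eq:D}.
\]
\end{proposition}

Condition~(i) says that moving features earns at most $L$ per unit of budget. Condition~(ii) allows the adversary to approach this rate by moving a small mass a long way. The move takes place inside one subgroup and therefore does not disturb the marginal constraints. The resulting distributions are given in~\eqref{eq:Qeps} below.

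\section{Distributionally Robust Fair Logistic Regression}\label{sec:main}

As in~\cite{tnkb}, we set $r_a=1/\hat p_{a1}$ for $a\in\mc A$. This presupposes $\hat p_{01},\hat p_{11}>0$, without which the unfairness measure is undefined on $\Ball$. For a penalty weight $\eta\ge0$, the training problem is
\begin{equation}\label{eq:dro}
\min_{\beta\in\R^p}F(\beta),\qquad
F(\beta)=\sup_{\QQ\in\Ball}\Big\{\EE_\QQ[\ell_\beta(X,Y)]+\eta\,\mathbb U(\QQ,h_\beta)\Big\}.
\end{equation}
Applying Proposition~\ref{prop:finite} once for each sign of the difference in $\mathbb U$ yields the main theorem of~\cite{tnkb}. The program below is theirs, written with the shorthand $d_{ig}$.

\begin{theorem}[Convex reformulation {\cite[Section~3]{tnkb}}]\label{thm:main}
Let $\rho\ge0$ and $0\le\eta\le\min\{\hat p_{01},\hat p_{11}\}$. Consider the program
\begin{equation}\label{eq:convex}
\begin{array}{cl}
\min&t\\[0.5ex]
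\st&\beta\in\R^p,\quad t\in\R,\quad\lambda_a\in\R_+,\quad\mu_a\in\R^{\mc G},\quad\nu_a\in\R^N\\[0.7ex]
&(1+\eta r_{a'})\|\beta\|_*\le\lambda_a\\[0.7ex]
&\rho\lambda_a+\sum_{g\in\mc G}\hat p_g\mu_{ag}+\frac1N\sum_{k=1}^N\nu_{ak}\le t\\[0.7ex]
&\log h_\beta(-\hat x_i)+d_{ia0}\lambda_a+\mu_{aa0}+\nu_{ai}\ge0\\[0.7ex]
&\log h_\beta(-\hat x_i)+d_{ia'0}\lambda_a+\mu_{aa'0}+\nu_{ai}\ge0\\[0.7ex]
&(1-\eta r_a)\log h_\beta(\hat x_i)+d_{ia1}\lambda_a+\mu_{aa1}+\nu_{ai}\ge0\\[0.7ex]
&(1+\eta r_{a'})\log h_\beta(\hat x_i)+d_{ia'1}\lambda_a+\mu_{aa'1}+\nu_{ai}\ge0,
\end{array}
\end{equation}
where $a$ ranges over $\mc A$, $a'=1-a$, and $i$ ranges over $[N]$. This program is convex, and a pair $(\beta,t)$ extends to a feasible point if and only if $F(\beta)\le t$. In particular, \eqref{eq:dro} and~\eqref{eq:convex} have the same optimal value and the same optimal weight vectors~$\beta$.
\end{theorem}

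Program~\eqref{eq:convex} is tractable in the sense of~\cite{tnkb}. It has $p+2N+11$ variables and, apart from sign restrictions, at most $8N+4$ constraints. Two of these are norm constraints. The others are linear or representable with exponential cones, because $\log(1+e^u)\le z$ is equivalent to $e^{-z}+e^{u-z}\le1$.

\appendix
\section{Proofs}

We rely on a single external result, the duality theorem of linear programming \cite[Theorem~4.4]{bt}, in the following form. {\em Let $M$ be a real matrix, and let $b$ and $u$ be real vectors of matching dimensions. If $\max\{u^\top z:Mz=b,\ z\ge0\}$ has a non-empty and bounded feasible set, then this problem and $\min\{b^\top m:M^\top m\ge u\}$ are both solvable, and their optimal values agree.}

\subsection{Proofs of Section~\ref{sec:worst}}

\begin{proof}[Proof of Proposition~\ref{prop:finite}]
A feasible point of~\eqref{eq:P} is given by $s=\rho$, $q_{i\hat g_i}=1/N$ and $q_{ig}=0$ for $g\ne\hat g_i$. All feasible points satisfy $0\le q_{ig}\le1/N$ and $0\le s\le\rho$. Hence \eqref{eq:P} and~\eqref{eq:D} have optimal solutions $(q,s)$ and $(\lambda,\mu,\nu)$ with a common value~$V$.

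\smallskip
\noindent\textbf{Upper bound.} For $(i,g)\in\mc E$ and $x\in\R^p$, condition~(i) and the constraints of~\eqref{eq:D} give
\begin{equation}\label{eq:pointwise}
\phi(x,g)\le\phi(\hat x_i,g)+\lambda\|x-\hat x_i\|\le\lambda\,c\big((x,g),\hat\xi_i\big)+\mu_g+\nu_i.
\end{equation}
Let $\QQ\in\Ball$, and let $\pi$ be a coupling of $\QQ$ and $\Pnom$ with finite cost. Write $\pi=\frac1N\sum_i\QQ_i\otimes\delta_{\hat\xi_i}$, where $\QQ_i$ is the law of the first component given that the second equals $\hat\xi_i$. As the cost is finite, $(i,G)\in\mc E$ holds $\QQ_i$-almost surely. Integrating~\eqref{eq:pointwise} against $\QQ_i$ and averaging over $i$, we find
\[
\EE_\QQ[\phi(X,G)]\le\lambda\,\EE_\pi[c]+\sum_g\hat p_g\mu_g+\frac1N\sum_i\nu_i.
\]
Since $\lambda\ge L\ge0$ and $\inf_\pi\EE_\pi[c]\le\rho$, it follows that $\EE_\QQ[\phi(X,G)]\le V$.

\smallskip
\noindent\textbf{Lower bound.} As $\sum_iq_{ig^\star}=\hat p_{g^\star}>0$, there is an index $j$ with $q_{jg^\star}>0$. Choose $v\in\R^p$ with $\|v\|=1$ and $\theta^\top v=L$. For $0<\eps\le q_{jg^\star}$, set $x_\eps=\hat x_j+(s/\eps)v$ and
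\begin{equation}\label{eq:Qeps}
\QQ_\eps=\sum_{i,g}q_{ig}\,\delta_{(\hat x_i,g)}+\eps\big(\delta_{(x_\eps,g^\star)}-\delta_{(\hat x_j,g^\star)}\big).
\end{equation}
This is a probability distribution with $\QQ_\eps(G=g)=\hat p_g$ for all $g$. It arises from $\Pnom$ by sending mass $q_{ig}$ from $\hat\xi_i$ to $(\hat x_i,g)$, except that an amount $\eps$ of $q_{jg^\star}$ goes to $(x_\eps,g^\star)$ instead. This plan costs $\sum_{i,g}d_{ig}q_{ig}+\eps\cdot s/\eps=\rho$, and so $\QQ_\eps\in\Ball$. By condition~(ii), we have $\eps\,\phi(x_\eps,g^\star)\ge\eps\,\theta^\top\hat x_j+Ls$. Therefore
\[
\EE_{\QQ_\eps}[\phi(X,G)]\ge V-\eps\big(\phi(\hat x_j,g^\star)-\theta^\top\hat x_j\big),
\]
and the right-hand side tends to $V$ as $\eps\downarrow0$.
\end{proof}

\subsection{Proofs of Section~\ref{sec:main}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $\beta$. For $a\in\mc A$ and $a'=1-a$, define the reweighted log-loss
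\[
\phi_a(x,g)=\begin{cases}
\ell_\beta(x,0)&\text{if }g=(a,0)\text{ or }g=(a',0),\\
(1-\eta r_a)\,\ell_\beta(x,1)&\text{if }g=(a,1),\\
(1+\eta r_{a'})\,\ell_\beta(x,1)&\text{if }g=(a',1).
\end{cases}
\]
Every $\QQ\in\Ball$ gives the subgroups $(a,1)$ and $(a',1)$ the probabilities $1/r_a$ and $1/r_{a'}$. Thus
\[
\EE_\QQ[\phi_a(X,G)]=\EE_\QQ[\ell_\beta(X,Y)]
+\eta\big(\EE_\QQ[\log h_\beta(X)\mid G=(a,1)]-\EE_\QQ[\log h_\beta(X)\mid G=(a',1)]\big).
\]
The maximum over $a$ of the difference in parentheses is $\mathbb U(\QQ,h_\beta)$, and hence
\[
F(\beta)=\max_{a\in\mc A}\ \sup_{\QQ\in\Ball}\EE_\QQ[\phi_a(X,G)].
\]
The function $u\mapsto\log(1+e^u)$ is convex, $1$-Lipschitz and at least $u$. By the assumption on $\eta$, the three weights in $\phi_a$ lie in $[0,1+\eta r_{a'}]$. In view of~\eqref{eq:loss}, the loss $\phi_a$ therefore satisfies conditions (i) and~(ii) of Proposition~\ref{prop:finite} with
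\[
g^\star=(a',1),\qquad\theta=-(1+\eta r_{a'})\beta,\qquad L=(1+\eta r_{a'})\|\beta\|_*.
\]
Consequently, $F(\beta)\le t$ if and only if, for each $a\in\mc A$, problem~\eqref{eq:D} with $\phi=\phi_a$ has a feasible point $(\lambda_a,\mu_a,\nu_a)$ of value at most $t$. These are precisely the constraints of~\eqref{eq:convex}, whose last four lines correspond to $g=(a,0)$, $(a',0)$, $(a,1)$ and $(a',1)$.

Finally, each nonlinear constraint of~\eqref{eq:convex} bounds a non-negative multiple of $\|\beta\|_*$ or of $\ell_\beta(\hat x_i,y)$ from above by a linear function. Both are convex in $\beta$, and so~\eqref{eq:convex} is a convex program.
\end{proof}

\end{document}
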